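# A transition at dimension one in the sliced Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliced Wasserstein metric $SW$ on probability measures on $\mathbb R^d$ resembles $W/\sqrt d$, where $W$ is the Wasserstein metric, near finitely supported measures, and a much weaker negative Sobolev norm near densities. We locate the transition between these two geometries at Hausdorff dimension one, for every $d\ge2$. We show that an $SW$-absolutely continuous curve of measures of dimension less than one is $W$-absolutely continuous, and that its two speeds are in the exact ratio $\sqrt d$. On the other hand, curves of measures carried by finitely many segments already approximate the intrinsic metric $\ell_{SW}$ of Park and Slepčev between any two measures. Thus the least length of a curve through measures of dimension at most $s$ is $W/\sqrt d$ for $s<1$ and $\ell_{SW}$ for $s\ge1$. The proof combines a blow-up argument with a Kakeya estimate and the radial projection theorem of Orponen, Shmerkin and Wang. We close with consequences for geodesics and gradient flows.

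### Notation

- $\mathscr P_2(\mathbb R^d)$ – probability measures with finite second moment; $d\ge2$ throughout
- $d\theta$ – the uniform probability measure on $\mathbb S^{d-1}$; $|A|$ is the measure of $A\subset\mathbb S^{d-1}$
- $\mathscr L$ – Lebesgue measure on $[0,1]$
- $B(x,r)$ – the closed ball
- $\hat\mu^\theta$ – the image of $\mu$ under $x\mapsto\theta\cdot x$
- $|\mu'|_W$, $|\mu'|_{SW}$ – metric derivatives of a curve $(\mu_t)$
- $\dim E$ – Hausdorff dimension of a set
- $\dim\mu$ – the least dimension of a Borel set carrying $\mu$
- $D(\mu,x)$ – lower local dimension; see (1.2)

## 1. Introduction

The sliced Wasserstein distance [19] replaces optimal transport in $\mathbb R^d$ by an average of transport problems on lines. Park and Slepčev [17] found that its local geometry has two regimes. Along smooth motions of finitely many particles, the sliced speed is the Wasserstein speed divided by $\sqrt d$. Near suitable densities, the distance is comparable to the $\dot H^{-(d+1)/2}$ norm, and a curve of finite length can move mass between separated regions without carrying it across.

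Here we ask where one regime gives way to the other. How large must the measures along a curve be before the curve can take a shortcut that optimal transport does not offer? We show that they must have dimension at least one, and that dimension one already gives access to all shortcuts.

### 1.1. Setting

Let $W$ be the $2$-Wasserstein distance and
$$SW^2(\mu,\nu)=\int_{\mathbb S^{d-1}}W^2(\hat\mu^\theta,\hat\nu^\theta)\,d\theta .$$
One has $SW\le W/\sqrt d$, and the two distances induce the same topology on $\mathscr P_2(\mathbb R^d)$ [3, 4]. For $s\ge0$ we set
$$\ell_s(\mu,\nu)=\inf\Big\{\int_0^1|\mu'|_{SW}\,dt:\ \mu_0=\mu,\ \mu_1=\nu,\ \dim\mu_t\le s\text{ for a.e. }t\Big\},\tag{1.1}$$
where the infimum is over $SW$-absolutely continuous curves. Thus $\ell_d$ is the intrinsic metric $\ell_{SW}$ of [17]. Let
$$D(\mu,x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.\tag{1.2}$$
We call $\mu$ *subcritical* if $D(\mu,x)<1$ for $\mu$-a.e. $x$. This class contains all measures with $\dim\mu<1$, and in particular all purely atomic measures. Its members may have full support.

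### 1.2. Summary of results

*Below dimension one.* The main result is Theorem 4.3. If $(\mu_t)$ is $SW$-absolutely continuous and $\mu_t$ is subcritical for a.e. $t$, then $(\mu_t)$ is $W$-absolutely continuous and
$$|\mu'|_W(t)=\sqrt d\,|\mu'|_{SW}(t)\quad\text{for a.e. }t.$$
No uniformity in $t$ is assumed. The theorem follows from a statement about arbitrary curves, Theorem 4.2: at almost every point of local dimension less than one, the velocities of the projections are the projections of a single vector.

*Dimension one and above.* Theorem 5.1 joins any two measures by a curve of length at most $\ell_{SW}+\varepsilon$ whose intermediate measures live on finitely many segments. Hence, for all $\mu,\nu\in\mathscr P_2(\mathbb R^d)$,
$$\ell_s(\mu,\nu)=\begin{cases}W(\mu,\nu)/\sqrt d&\text{if }0\le s<1,\\ \ell_{SW}(\mu,\nu)&\text{if }s\ge1.\end{cases}\tag{1.3}$$
Proposition 5.3 adds that every measure of dimension greater than one admits smooth deformations along which the ratio of the speeds is arbitrarily small.

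*Geodesics and gradient flows.* Section 6 shows that for $d\ge3$, geodesics between two large random point clouds must pass through measures of dimension at least one. It also shows that subcritical sliced gradient flows of any energy are Wasserstein gradient flows.

### 1.3. Related works

The closest results are Example 3.1 and Theorem 5.5 of [17]. They give the identity of speeds for finitely many particles, and an asymptotic comparison of distances near a finitely supported measure. Related inequalities for discrete measures are due to Doss, Wu, Yang and Zhou [7] and to Niles-Weed and Shkrob [15]. Their constants depend on the number or the configuration of the atoms.

In the opposite direction, [17, Remark 3.10] gives a sliced absolutely continuous curve that is not $W$-absolutely continuous. Hopper [10] found sliced geodesics with this property. He also compared the two distances for mixtures of a circle and an atom, which have dimension one. Non-equivalence and Hölder comparisons of the distances are studied in [3, 4, 5, 11, 12, 21]. Since finitely supported measures are dense, no inequality $W\le C\,SW$ holds on the subcritical class, so Theorem 4.3 cannot come from a comparison of that kind.

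Almost every projection of a subcritical measure is injective on a set of full measure; see Barański, Gutman and Śpiewak [2]. This explains the identity of speeds for a curve already known to be $W$-absolutely continuous. The difficulty is to prove that it is so.

We use Córdoba's $L^2$ argument [6] and a theorem of Orponen, Shmerkin and Wang [16], which gives a continuous analogue of Rédei's theorem on the directions determined by a graph [20]. Our choice of scales uses the idea of Pliss times [18] and a martingale argument of the kind used for local entropy averages [9]. That projections can be shifted nonlinearly without destroying positivity goes back to Marcus [13].

## 2. Velocities of the projected curves

In this section $(\mu_t)_{t\in[0,1]}$ is $SW$-absolutely continuous with $|\mu'|_{SW}\in L^2(0,1)$. We describe the velocities of its projections, and show that at small scales each projection moves by translation.

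**Lemma 2.1** (Sliced velocity). *There are Borel functions $q_t(\theta,u)$ and $v_t(\theta,r)$ with the following properties.*

(i) *For a.e. $\theta$ and every $t$, the function $q_t(\theta,\cdot)$ agrees a.e. on $(0,1)$ with the quantile function of $\hat\mu_t^\theta$.*

(ii) *For a.e. $(\theta,u)$, the function $t\mapsto q_t$ is absolutely continuous and $\partial_tq_t=v_t(\theta,q_t)$ for a.e. $t$.*

(iii) *$|\mu'|_{SW}^2(t)=\iint v_t^2\,d\hat\mu_t^\theta\,d\theta$ for a.e. $t$.*

*Proof.* Quantile functions embed the sliced space isometrically in $L^2(\mathbb S^{d-1}\times(0,1))$. The image of the curve can therefore be written as $q_t=q_0+\int_0^t\dot q_\tau\,d\tau$, with $\dot q$ square integrable and $\|\dot q_t\|_{L^2}=|\mu'|_{SW}(t)$ a.e. This gives (i) for rational $t$, and then for all $t$ by continuity.

Two absolutely continuous functions have the same derivative a.e. on the set where they coincide. By Fubini's theorem, for a.e. $(t,\theta)$ the function $\dot q_t(\theta,\cdot)$ is a.e. constant on each interval where the quantile function is constant. Outside these countably many intervals the quantile function is injective. Hence $\dot q$ equals its conditional expectation given $(t,\theta,q)$, which we call $v_t(\theta,q)$. This gives (ii) and (iii). ∎

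In particular, $\partial_t\hat\mu_t^\theta+\partial_r(v_t\hat\mu_t^\theta)=0$ for a.e. $\theta$. The flux $v_t\hat\mu_t^\theta$ is the only finite measure on $(0,1)\times\mathbb R$ solving this equation, since the difference of two solutions is invariant under translation in $r$.

**Lemma 2.2** (Blow-up of a projection). *For a.e. $(t,\theta)$ and $\hat\mu_t^\theta$-a.e. $r$ the following holds. Suppose that $h_n\downarrow0$, $m_n>0$, $\beta<1$, and*
$$\hat\mu_t^\theta([r-Lh_n,r+Lh_n])\le CL^\beta m_n\quad\text{for all }n\text{ and }L\ge1.$$
*Then for every compactly supported Lipschitz function $\psi$,*
$$\sup_{a\in[0,1]}\frac1{m_n}\left|\int\psi\Big(\frac{z-r}{h_n}-av_t(\theta,r)\Big)d\hat\mu^\theta_{t+ah_n}(z)-\int\psi\Big(\frac{z-r}{h_n}\Big)d\hat\mu_t^\theta(z)\right|\longrightarrow0.\tag{2.1}$$

*Proof.* We suppress $\theta$. For $k\in\mathbb N$ let
$$e_k(u)=\sup_{0<h\le\min(1/k,\,1-t)}\Big|\frac{q_{t+h}(u)-q_t(u)}h-v_t(q_t(u))\Big|.$$
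Apply the Hardy–Littlewood inequality and the Lebesgue differentiation theorem in time. For a.e. $(t,\theta)$ they give $e_1\in L^2(0,1)$ and $e_k\downarrow0$ a.e.

Let $\bar e_k(r)$ be the conditional expectation of $e_k$ given $q_t=r$. Almost every $r$ satisfies $\bar e_k(r)\to0$ and is a Lebesgue point, with respect to $\hat\mu_t^\theta$, of $v_t$ and of every $\bar e_k$. Fix such an $r$. These conditions are measurable in $(t,\theta,r)$ and do not involve $h_n$ or $m_n$.

Put $\Delta_n=e_{\lfloor1/h_n\rfloor}+|v_t(q_t)-v_t(r)|$, and let $\omega_n(L)$ be the mean of $\Delta_n$ over $\{u:|q_t(u)-r|\le Lh_n\}$. By the choice of $r$, $\omega_n(L)$ is bounded uniformly in $n$ and $L$, and tends to zero for each fixed $L$.

Write both integrals in (2.1) in the variable $u$. The two arguments of $\psi$ differ by at most $\Delta_n(u)$. Since $|\psi(z+w)-\psi(z)|\le C_\psi|w|/(1+|z|)$, the expression in (2.1) is at most
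$$\frac{C_\psi}{m_n}\int_0^1\frac{\Delta_n\,du}{1+|q_t-r|/h_n}\le C'\sum_{j\ge0}2^{-j(1-\beta)}\omega_n(2^j).$$
This tends to zero by dominated convergence. ∎

## 3. Rigidity of translating projections

Lemma 2.2 leads to families of planar measures all of whose projections translate at constant speed. We show here that below dimension one these speeds must depend linearly on the direction. The measures may have infinite mass, so moments are not available.

### 3.1. Preliminaries on dimension and projections

For a Radon measure $\nu$, let $\nu_{[s]}$ be its restriction to $\{D(\nu,\cdot)\le s\}$. This set has dimension at most $s$. The remainder $\nu-\nu_{[s]}$ is a countable sum of compactly supported measures, each of finite $s'$-energy for some $s'>s$. It therefore vanishes on sets of dimension at most $s$; see [8, Chapter 10] and [14, Chapter 8].

By Kaufman's estimate [14, Theorem 9.3], almost every projection preserves finiteness of the $s'$-energy when $s'<1$. Also, projections do not increase the dimension of sets. So if $s<1$ and almost all projections of $\nu$ are locally finite, then
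$$(\hat\nu^\theta)_{[s]}=\widehat{\nu_{[s]}}^{\,\theta}\quad\text{for a.e. }\theta.\tag{3.1}$$

We use the following special case of [16, Corollary 2.25].

**Theorem 3.1** (Orponen, Shmerkin and Wang). *Let $m_1,m_2$ be probability measures on $\mathbb R^2$ with disjoint compact supports. Suppose that they vanish on lines and satisfy $m_i(B(p,r))\le Cr$ for all $p,r$. For every $\gamma<1$ there are $K<\infty$ and a Borel set $G$ with $(m_1\otimes m_2)(G)>0$ such that*
$$m_2(\{p'\in T:(p,p')\in G\})\le Kr^\gamma$$
*for every $p\in\operatorname{supp}m_1$, every $r>0$ and every $r$-tube $T$ containing $p$.*

**Lemma 3.2** (Few slopes force a line). *Let $m$ be a probability measure on $[0,1]\times\mathbb R$ with first marginal $\mathscr L$, and let $\dim Z<1$. If $m\otimes m$-a.e. pair of points spans a line with slope in $Z$, then $m$ is carried by a line.*

*Proof.* Suppose first that $m(l)>0$ for some line $l$. Then $l$ is not vertical, and $m|_l$ is absolutely continuous with respect to length. Seen from any $p\notin l$, the points of $l$ with slope in $Z$ have length zero. Hence $m$-a.e. $p$ lies on $l$.

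Otherwise, apply Theorem 3.1 with $\gamma>\dim Z$ to the normalized restrictions of $m$ to $[0,\frac13]\times[-R,R]$ and $[\frac23,1]\times[-R,R]$, for large $R$. The points seen from $p$ with slope in an interval of length $r$ lie in an $r$-tube through $p$. Cover $Z$ by intervals with $\sum r_i^\gamma$ arbitrarily small. It follows that almost no pair in $G$ has slope in $Z$, a contradiction. ∎

### 3.2. The rigidity theorem

Fix a Borel function $g:\mathbb S^1\to\mathbb R$, and define
$$L_\theta=\{z\in\mathbb R^2:\theta\cdot z=g(\theta)\},\qquad \Pi_\theta(a,y)=(a,\ \theta\cdot y-ag(\theta)).$$

**Lemma 3.3** (Points lying near many lines). *For each $\kappa\in(0,1)$ there is a Borel set $N\subset\mathbb R^2$ with the following properties.*

(i) *If $\dim Y<\kappa$, then $Y\cap L_\theta\subset N$ for a.e. $\theta$.*

(ii) *$\dim(N\cap L_\theta)\le\kappa$ for a.e. $\theta$.*

*Proof.* Let $\omega(z,\varepsilon)=|\{\theta:|\theta\cdot z-g(\theta)|\le\varepsilon\}|$. Let $N$ be the set of $z$ with $\omega(z,2^{-j})>2^{-j\kappa}$ for infinitely many $j$.

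(i) The set $Y\setminus N$ is the union of the sets $Y_k$ of those $z\in Y$ with $\omega(z,2^{-j})\le2^{-j\kappa}$ for all $j\ge k$. Cover $Y_k$ by balls centered in $Y_k$, with dyadic radii $r_i\le2^{-k}$ and $\sum r_i^\kappa$ arbitrarily small. The set of $\theta$ for which $L_\theta$ meets one of these balls has measure at most $\sum r_i^\kappa$.

(ii) Fix $R$, and let $\varepsilon=2^{-j}$ with $j\ge1$. Two strips of width $4\varepsilon$ at angle $\alpha$ meet inside $B(0,R+1)$ in a set of area at most $C_R\varepsilon^2/(\varepsilon+|\sin\alpha|)$. Integrating over both directions gives Córdoba's bound
$$\int_{B(0,R+1)}\omega(z,2\varepsilon)^2\,dz\le C_R\,j\,\varepsilon^2.$$
Let $Z_j$ be a maximal $\varepsilon$-separated subset of $\{z\in B(0,R):\omega(z,\varepsilon)>\varepsilon^\kappa\}$. Let $n_j(\theta)$ count the points of $Z_j$ within $\varepsilon$ of $L_\theta$. Since $\omega(\cdot,2\varepsilon)\ge\omega(z,\varepsilon)$ on $B(z,\varepsilon)$,
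$$\int n_j\,d\theta=\sum_{z\in Z_j}\omega(z,\varepsilon)\le\varepsilon^{-\kappa}\sum_{z\in Z_j}\omega(z,\varepsilon)^2\le C_R\,j\,2^{j\kappa}.$$
Thus, for a.e. $\theta$, we have $\sum_jn_j(\theta)2^{-j\kappa'}<\infty$ for every $\kappa'>\kappa$. For any $k$, the balls of radius $2^{-j}$ about the counted points, with $j\ge k$, cover $N\cap L_\theta\cap B(0,R)$. This proves (ii). ∎

**Theorem 3.4** (Rigidity). *Let $\sigma$ and $\Sigma$ be Radon measures on $\mathbb R^2$ and $[0,1]\times\mathbb R^2$ respectively. Suppose that for a.e. $\theta$ the measure $\hat\sigma^\theta$ is locally finite and*
$$(\Pi_\theta)_\#\Sigma=\mathscr L\otimes\hat\sigma^\theta.\tag{3.2}$$
*If $\sigma$ gives positive mass to a set of dimension less than one, then there is $w\in\mathbb R^2$ with $g(\theta)=\theta\cdot w$ for a.e. $\theta$.*

*Proof.* *Step 1°. Reduction to low-dimensional measures.* By (3.2) we can write $d\Sigma=d\sigma^a(y)\,da$ with Radon measures $\sigma^a$. For a.e. $(a,\theta)$, the projection of $\sigma^a$ is the translate of $\hat\sigma^\theta$ by $ag(\theta)$.

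Choose $s<1$ with $\sigma_{[s]}\ne0$. By (3.1), the relation between the projections persists if we replace $\sigma$ by $\sigma_{[s]}$ and each $\sigma^a$ by $\sigma^a_{[s]}$. We may therefore assume two things:

- $\sigma\neq0$ is carried by a set of dimension at most $s$;
- $\Sigma$ is carried by a Borel set $F$ whose time sections $F_a$ all have dimension at most $s$.

Fix $\kappa\in(s,1)$ and let $N$ be as in Lemma 3.3.

*Step 2°. The fibers are segments.* For fixed $(a,y)$ and $a'\ne a$, apply Lemma 3.3(i) to $Y=(F_{a'}-y)/(a'-a)$. For a.e. $\theta$ it gives
$$\frac{y'-y}{a'-a}\in N\cap L_\theta\quad\text{for all }y'\in F_{a'}\text{ with }\theta\cdot y'-a'g(\theta)=\theta\cdot y-ag(\theta).\tag{3.3}$$
The set of $(a,y,a',\theta)$ where (3.3) fails is analytic, so Fubini's theorem applies to it. We can thus fix a direction $\theta_0$ that satisfies (3.2) and Lemma 3.3(ii), and for which (3.3) holds for $\Sigma\otimes\mathscr L$-a.e. $((a,y),a')$.

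Disintegrate $\Sigma=\int\Sigma_r\,d\hat\sigma^{\theta_0}(r)$ over the planes $\{\theta_0\cdot y-ag(\theta_0)=r\}$. By (3.2), almost every $\Sigma_r$ is a probability measure with time marginal $\mathscr L$, and it is carried by $F$. Hence $(y'-y)/(a'-a)\in N\cap L_{\theta_0}$ for $\Sigma_r\otimes\Sigma_r$-a.e. pair.

Use the coordinates $(a,\theta_0^\perp\cdot y)$ in the plane and apply Lemma 3.2. It shows that $\Sigma_r$ is the image of $\mathscr L$ under a map $a\mapsto(a,y_r+aw_r)$. The vectors $y_r,w_r$ are determined by moments of $\Sigma_r$, so they are measurable in $r$.

*Step 3°. Conclusion.* For a.e. $\theta$, the measure $\hat\sigma^\theta$ is carried by a Lebesgue null set $E_\theta$. By (3.2), for $\hat\sigma^{\theta_0}$-a.e. $r$ we have
$$\theta\cdot y_r+a(\theta\cdot w_r-g(\theta))\in E_\theta\quad\text{for a.e. }a.$$
This forces $\theta\cdot w_r=g(\theta)$. Since $\sigma\ne0$, Fubini's theorem provides one $r$ for which this holds for a.e. $\theta$. ∎

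**Example 3.5** (Slow growth is not enough). Let $\sigma^a$ be the image of Lebesgue measure on $\mathbb R$ under $u\mapsto(u^2,2\sqrt a\,u)$, and let $\sigma=\sigma^0$. Completing the square shows that (3.2) holds with the nonlinear function $g(\theta)=-\theta_2^2/\theta_1$. Here $\sigma(B(0,L))=2L^{1/2}$, but $\sigma$ has dimension one. A blow-up must therefore keep track of small scales as well as large ones.

## 4. Curves of measures of dimension less than one

We first select scales at which a tangent measure both grows sublinearly and has a low-dimensional part. We then blow up the curve at these scales and apply Theorem 3.4. We write $T_{x,h}(y)=(y-x)/h$.

### 4.1. Choice of scales

**Lemma 4.1.** *Let $\mu$ be a probability measure on $\mathbb R^2$ and $0<s<1$. For $\mu$-a.e. $x$ with $D(\mu,x)<s$, there are $h_n\downarrow0$ and $m_n>0$ such that the measures $\sigma_n=m_n^{-1}(T_{x,h_n})_\#\mu$ satisfy*
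$$\sigma_n(B(0,L))\le48L^s\quad\text{for }L\ge1,\tag{4.1}$$
*and converge vaguely to a measure $\sigma$ that gives positive mass to a set of dimension at most $s$.*

*Proof.* Consider the four dyadic grids obtained by translating the standard one by a vector in $\{0,\frac13\}^2$. For $k\ge0$, every ball of radius $2^{-k-3}$ lies in a square of side $2^{-k}$ from one of these grids. Call a square $Q$ of side $h$ *dominant* if
$$\mu(B(y,Lh))\le48L^s\mu(Q)\quad\text{for all }y\in Q,\ L\ge1.$$

*Step 1°. Dominant squares are frequent.* Let $D(\mu,x)<s$, and put $f(k)=sk+\log_2\mu(B(x,2^{-k}))$ for $k\in\mathbb Z$. Then $f\le0$ for $k\le0$, $f(k+1)\le f(k)+1$, and $\limsup_{k\to\infty} f(k)/k>0$. Call $k$ a record if $f(k)\ge f(j)$ for all $j\le k$. There are at least $f(n)$ records in $[1,n]$, so records have positive upper density.

Suppose that $k+3$ is a record, and that a square $Q$ of side $2^{-k}$ contains $B(x,2^{-k-3})$. For $y\in Q$ and $L\ge1$ we have $B(y,L2^{-k})\subset B(x,2^{-j})$ for some $j\le k+3$ with $2^{-j}<6L2^{-k}$. The inequality $f(j)\le f(k+3)$ then shows that $Q$ is dominant.

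Write $Q_k(x)$ for the square of side $2^{-k}$ containing $x$ in a given grid, and let $G(x)=\{k:Q_k(x)\text{ is dominant}\}$. By the above, it suffices to fix a grid and a rational $c>0$, and to treat those $x$ for which $G(x)$ has upper density greater than $3c$.

*Step 2°. Dominant squares with dominant descendants.* Choose integers $J_i>i$ with $\sum_{i\ge1} i/J_i<c$. Define
$$A_k^n=\{y:\ k\in G(y),\text{ and }G(y)\cap[k+i,k+J_i]\ne\emptyset\text{ for all }i\le n\}.$$
Among any $J_i$ consecutive integers, at most $i$ elements $k$ of $G(x)$ satisfy $G(x)\cap[k+i,k+J_i]=\emptyset$. Thus $\{k:x\in A_k^n\}$ has upper density greater than $2c$.

Let $\mathcal F_k$ be generated by the squares of side $2^{-k}$. For fixed $n$, the variables $\mathbf 1_{A_k^n}-\mathbb E_\mu[\mathbf 1_{A_k^n}\mid\mathcal F_k]$ are bounded and centered. They are orthogonal when their indices differ by at least $\max_{i\le n}J_i$. They therefore satisfy the strong law of large numbers. So for a.e. $x$ under consideration we can choose $k_n\uparrow\infty$ with
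$$\mu(A^n_{k_n}\cap Q_{k_n}(x))\ge c\,\mu(Q_{k_n}(x))>0.$$
Set $h_n=2^{-k_n}$ and $m_n=\mu(Q_{k_n}(x))$. The square $Q_{k_n}(x)$ is dominant, which gives (4.1). Pass to a vaguely convergent subsequence.

*Step 3°. The limit.* For $i\le n$, consider the dominant subsquares of $Q_{k_n}(x)$ of generation in $[k_n+i,k_n+J_i]$, and keep the maximal ones. They are disjoint, they cover $A^n_{k_n}\cap Q_{k_n}(x)$, and there are at most $4^{J_i}$ of them. Each such square $Q'$, of side $h'$, satisfies $m_n\le48(2h_n/h')^s\mu(Q')$. Hence $\sum(h'/h_n)^s\le96$.

Along a diagonal subsequence, the images of these squares under $T_{x,h_n}$ converge for every $i$. Their limit is a finite union $E_i\subset B(0,2)$ of closed squares with sides $l\le2^{-i}$. It satisfies $\sum l^s\le96$ and $\sigma(E_i)\ge c$. Therefore $E=\limsup_iE_i$ has $\sigma(E)\ge c$ and $\dim E\le s$. ∎

### 4.2. Linearity of the sliced velocity

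**Theorem 4.2** (Linear velocities at low-dimensional points). *Let $(\mu_t)$ and $v_t$ be as in Section 2. For a.e. $t$ and $\mu_t$-a.e. $x$ with $D(\mu_t,x)<1$, there is $w\in\mathbb R^d$ such that*
$$v_t(\theta,\theta\cdot x)=\theta\cdot w\quad\text{for a.e. }\theta.$$

*Proof.* In the first three steps we assume $d=2$. By Fubini's theorem we may fix $t\in(0,1)$ and $x$ with two properties: Lemma 4.1 applies to $\mu_t$ at $x$ for some rational $s<1$, and Lemma 2.2 applies at $r=\theta\cdot x$ for a.e. $\theta$. Let $h_n,m_n,\sigma_n,\sigma$ be as in Lemma 4.1. Put $g(\theta)=v_t(\theta,\theta\cdot x)$, and define
$$\sigma_n^a=m_n^{-1}(T_{x,h_n})_\#\mu_{t+ah_n},\qquad d\Sigma_n=d\sigma_n^a(y)\,da\quad(a\in[0,1]).$$
We will show that a limit of $\Sigma_n$ satisfies (3.2).

*Step 1°. Convergence of the projections.* Fix $\beta\in(s,1)$ and let $\phi(r)=(1+|r|)^{-\beta}$. Since $\beta<1$, we have $\int\phi(\theta\cdot y)\,d\theta\le C\phi(|y|)$. By (4.1), for $M\ge1$,
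$$\int\!\!\int_{|y|>M}\phi(\theta\cdot y)\,d\sigma_n(y)\,d\theta\le CM^{s-\beta},$$
and the same holds for $\sigma$. Hence $\int\psi\,d\hat\sigma_n^\theta\to\int\psi\,d\hat\sigma^\theta$ in $L^1(d\theta)$, for $\psi=\phi$ and for every $\psi\in C_c(\mathbb R)$. Along a subsequence, for a.e. $\theta$,
$$\hat\sigma_n^\theta\to\hat\sigma^\theta\text{ vaguely},\qquad\sup_n\hat\sigma_n^\theta([-L,L])\le C_\theta L^\beta\quad(L\ge1).$$
Lemma 2.2 now gives, for a.e. $\theta$,
$$(\Pi_\theta)_\#\Sigma_n\to\mathscr L\otimes\hat\sigma^\theta\quad\text{vaguely on }[0,1]\times\mathbb R.\tag{4.2}$$
In particular the $\Sigma_n$ are locally uniformly bounded. A further subsequence converges vaguely to some $\Sigma$, and $(\Pi_\theta)_\#\Sigma\le\mathscr L\otimes\hat\sigma^\theta$.

Writing $S(\theta,L)=[0,1]\times\{y:|\theta\cdot y|\le L\}$, we also obtain from (4.2)
$$\limsup_n\Sigma_n(S(\theta,L))\le C'_\theta L^\beta\quad(L\ge1).\tag{4.3}$$

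*Step 2°. No mass escapes along the strips.* For $R\in\mathbb N$ let
$$\lambda_R(\theta)=\inf_M\liminf_n\Sigma_n\big(S(\theta,R)\cap\{|y|>M\}\big).$$
We claim that $\lambda_R=0$ a.e.

Fix $\eta>0$. By (4.3) there is $K=K(\eta)$ with the following property. For each $L\ge R$ there is a set $G\subset\mathbb S^1$ with $|G|>1-\eta$ such that $\Sigma_n(S(\theta,2L))\le KL^\beta$ for all $\theta\in G$ and all large $n$, uniformly in $\theta$.

By the Lebesgue density theorem, there are $\delta\in(0,1)$ and $G^*\subset G$ with $|G^*|>1-\eta$ such that $G$ fills at least half of each arc of half-length at most $\delta$ centered in $G^*$. For $|y|>L/\delta$ we then have
$$|\{\theta\in G^*:|\theta\cdot y|\le R\}|\le\frac{2\pi R}L\,|\{\theta\in G:|\theta\cdot y|\le2L\}|.\tag{4.4}$$
Indeed, the left side is at most $R/|y|$. If the set on the left contains a point, then $|\theta\cdot y|\le2L$ on the arc of half-length $L/|y|$ about that point. So the set on the right has measure at least $L/(2\pi|y|)$.

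Integrating (4.4) against $\Sigma_n$ and using Fatou's lemma, we get
$$\int\min(1,\lambda_R)\,d\theta\le\eta+2\pi RKL^{\beta-1}.$$
Letting $L\to\infty$ and then $\eta\to0$ proves the claim.

*Step 3°. Conclusion in the plane.* If $0\le\Psi\in C_c([0,1]\times\mathbb R)$, then $\Psi\circ\Pi_\theta$ is supported in some $S(\theta,R)$. Cutting off at $|y|=M$ and using (4.2), we obtain
$$\int\Psi\,d(\mathscr L\otimes\hat\sigma^\theta)\le\int\Psi\circ\Pi_\theta\,d\Sigma+\|\Psi\|_\infty\lambda_R(\theta).$$
With Step 2°, this gives (3.2). By Theorem 3.4, $g$ is linear.

*Step 4°. Higher dimensions.* For a two-dimensional subspace $V$, let $\mu_t^V=(\pi_V)_\#\mu_t$. This measure has the same projections as $\mu_t$ in the directions $\theta\in V$, and $D(\mu_t^V,\pi_Vx)\le D(\mu_t,x)$. For a.e. $V$, the conclusion of Lemma 2.2 holds for a.e. $t$ and a.e. unit vector $\theta\in V$. So Steps 1°–3° apply to $(\mu_t^V)$.

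It follows that, for a.e. $t$ and $\mu_t$-a.e. $x$ with $D(\mu_t,x)<1$, the function $g(\theta)=v_t(\theta,\theta\cdot x)$ is a.e. linear on almost every great circle. By Lemma 2.1(iii) we may also assume $g\in L^2(\mathbb S^{d-1})$.

The function $P(\xi)=|\xi|g(\xi/|\xi|)$ is then locally integrable, and $P(\xi+\zeta)=P(\xi)+P(\zeta)$ for a.e. $(\xi,\zeta)$. Its distributional gradient is translation invariant, so $P$ is linear. ∎

**Theorem 4.3** (Subcritical curves are Wasserstein curves). *Let $(\mu_t)_{t\in[0,1]}$ be absolutely continuous in $(\mathscr P_2(\mathbb R^d),SW)$, with $\mu_t$ subcritical for a.e. $t$. Then $(\mu_t)$ is absolutely continuous with respect to $W$, and $|\mu'|_W=\sqrt d\,|\mu'|_{SW}$ a.e.*

*Proof.* The change of time $t\mapsto t+\int_0^t|\mu'|_{SW}$ and its inverse are absolutely continuous. So we may assume that the curve is Lipschitz. Define
$$w_t(x)=d\int_{\mathbb S^{d-1}}\theta\,v_t(\theta,\theta\cdot x)\,d\theta.$$
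By Theorem 4.2, $v_t(\theta,\theta\cdot x)=\theta\cdot w_t(x)$ almost everywhere. Lemma 2.1(iii) then gives $\|w_t\|_{L^2(\mu_t)}=\sqrt d\,|\mu'|_{SW}(t)$.

Differentiating $\int_0^1e^{ikq_t(\theta,u)}du$ in $t$ shows that, for a.e. $\xi=k\theta$,
$$\int e^{i\xi\cdot x}\,d(\mu_t-\mu_0)=\int_0^t\!\!\int i\,\xi\cdot w_\tau(x)\,e^{i\xi\cdot x}\,d\mu_\tau(x)\,d\tau.$$
By Fourier inversion, $\partial_t\mu_t+\nabla\cdot(w_t\mu_t)=0$. By [1, Theorem 8.3.1] the curve is $W$-absolutely continuous, with $|\mu'|_W\le\|w_t\|_{L^2(\mu_t)}$. The reverse inequality follows from $SW\le W/\sqrt d$. ∎

## 5. Curves of measures of dimension one and above

We now show that the conclusion of Theorem 4.3 fails as soon as segments are allowed. We use two preliminary observations.

First, any $\mu,\nu\in\mathscr P_2(\mathbb R^d)$ can be joined by a curve of $W$-length at most $W(\mu,\nu)+\varepsilon$ that is finitely supported at all interior times. To construct it, take finitely supported measures $(\alpha_k)_{k\in\mathbb Z}$ converging rapidly to $\mu$ as $k\to-\infty$ and to $\nu$ as $k\to\infty$, and concatenate Wasserstein geodesics between them. We call this a *particle path*.

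Second, let $(\rho_t)$ be a narrowly continuous curve whose projections have, for a.e. $\theta$, densities $f_t(\theta,r)$ and distribution functions $F_t(\theta,r)$. Suppose that $F_t$ is absolutely continuous in $t$, with $\partial_tF\in L^1(dt\,dr)$. Then $-\partial_tF$ is the unique finite flux of the projected curve. By Lemma 2.1 and [1, Theorem 8.3.1], applied in each direction,
$$\int_0^1|\rho'|_{SW}^2\,dt=\int_0^1\!\!\iint\frac{|\partial_tF_t|^2}{f_t}\,dr\,d\theta\,dt,\tag{5.1}$$
with $0/0=0$. Finiteness of the right side implies absolute continuity of the curve.

**Theorem 5.1** (Segments suffice). *Let $\mu,\nu\in\mathscr P_2(\mathbb R^d)$ and $\varepsilon>0$. There is an $SW$-absolutely continuous curve from $\mu$ to $\nu$, of length at most $\ell_{SW}(\mu,\nu)+\varepsilon$, that is supported at each interior time on finitely many segments parallel to the coordinate axes.*

*Proof.* Write $\ell=\ell_{SW}(\mu,\nu)$. Since we can attach particle paths at both ends, it suffices to find such a curve with energy at most $\ell^2+\varepsilon$ and endpoints within $W$-distance $\varepsilon$ of $\mu$ and $\nu$.

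*Step 1°. Regularization.* By [17, Proposition 4.5] there is an $\ell$-Lipschitz curve $(\mu_t)_{t\in[0,1]}$ from $\mu$ to $\nu$. Extend it by constants to $\mathbb R$. For $\delta\in(0,1)$, let $\gamma$ be a probability measure on the segment $[-\delta,\delta]e_1$ with a continuous density vanishing at the ends. Put
$$\nu_t=\frac1{2\delta}\int e^{-|t-\tau|/\delta}\mu_\tau\,d\tau,\qquad\rho_t=\nu_t*\gamma.$$
The function $SW^2$ is jointly convex under mixtures, so $(\rho_t)$ is $\ell$-Lipschitz. As $\delta\to0$, its endpoints $\rho_0,\rho_1$ converge to $\mu,\nu$ in $SW$, hence in $W$. Fix $\delta$ so that both $W$-distances are less than $\varepsilon/2$.

For $t\in[0,1]$, the derivative $\partial_t\nu_t$ is a signed measure of total mass zero, and $|\partial_t\nu_t|\le C_\delta\nu_0$.

*Step 2°. Discretization.* Choose Borel maps $T_n:\mathbb R^d\to\mathbb R^d$ with finite range, such that $|T_nx|\le|x|$ and $T_n\to\mathrm{Id}$ pointwise. Let $\rho_t^n=((T_n)_\#\nu_t)*\gamma$. These measures live on finitely many segments, contained in a ball $B(0,R_n)$. Also $\rho_t^n\to\rho_t$ in $W$.

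Let $f^n,F^n$ and $f,F$ be the densities and distribution functions of the projections of $\rho^n$ and $\rho$. When $\theta_1\ne0$, the measure $\hat\gamma^\theta$ has a bounded continuous density. Thus $f^n\to f$ and $\partial_tF^n\to\partial_tF$ pointwise. Since $\partial_t\nu_t$ has total mass zero,
$$|\partial_tF^n_t(\theta,r)|\le C_\delta H(|r|),\qquad\text{where } H(r)=\nu_0(\{|x|\ge r-1\}).$$
The second moment of $\nu_0$ is finite, so $\int_0^\infty(1+r)H(r)\,dr<\infty$.

*Step 3°. A small background measure.* Let $\lambda$ be the probability measure on the union of the coordinate axes with density $b(|x|)$, where $b(r)=cH(r/\sqrt d)/(1+r)$ and $c$ is a normalizing constant. It has finite second moment. Every unit vector has a coordinate of size at least $d^{-1/2}$, and $b$ is nonincreasing. Hence $\hat\lambda^\theta\ge b(\sqrt d|r|)\,dr$.

Let $\lambda_n$ be $\lambda$ conditioned on $B(0,\sqrt dR_n)$. It satisfies the same lower bound on $[-R_n,R_n]$, and $\partial_tF^n$ vanishes outside this interval.

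For $\eta\in(0,1)$, consider the curve $(1-\eta)\rho_t^n+\eta\lambda_n$. By (5.1), its energy is at most
$$\int_0^1\!\!\iint\frac{(1-\eta)^2|\partial_tF^n|^2}{(1-\eta)f^n+\eta\,b(\sqrt d|r|)}\,dr\,d\theta\,dt.$$
The integrand is bounded by $C\eta^{-1}(1+|r|)H(|r|)$, and its pointwise limit is at most $|\partial_tF|^2/f$. By dominated convergence and (5.1), the upper limit of the energies is at most $\ell^2$.

The second moments of $\lambda_n$ are bounded. Choosing first $\eta$ small and then $n$ large therefore gives the required endpoints and energy. ∎

**Corollary 5.2** (The transition). *Formula (1.3) holds for all $\mu,\nu\in\mathscr P_2(\mathbb R^d)$.*

*Proof.* For $s<1$, Theorem 4.3 gives $\ell_s\ge W/\sqrt d$, and particle paths give the reverse inequality. For $s\ge1$, apply Theorem 5.1. ∎

Above dimension one, the identity of speeds fails near every measure.

**Proposition 5.3** (Degeneracy above dimension one). *Let $\mu\in\mathscr P_2(\mathbb R^d)$ have $\dim\mu>1$, and let $\varepsilon>0$. There is $\varphi\in C_c^\infty(\mathbb R^d)$ such that $\mu_t=(\mathrm{Id}+t\nabla\varphi)_\#\mu$ satisfies $|\mu'|_{SW}(t)<\varepsilon|\mu'|_W(t)$ for a.e. small $t>0$.*

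*Proof.* Choose a compact set $K$ such that $\mu|_K$ is nonzero and has finite $1$-energy. Given $\eta>0$, take a smooth cutoff $0\le\chi\le1$ with $\chi=1$ near $K$ and $\mu(\operatorname{supp}\chi\setminus K)<\eta$. Let
$$\varphi=\chi\,\frac{\sin(\xi\cdot x)}{|\xi|},\qquad w=\nabla\varphi,\qquad I(\xi)=\int_K\!\int_K\frac{\cos(\xi\cdot x)\cos(\xi\cdot y)}{|x-y|}\,d\mu\,d\mu\ge0.$$
Let $\xi$ be an isotropic Gaussian vector whose variance tends to infinity. The expectation of $\cos(\xi\cdot x)\cos(\xi\cdot y)$ tends to zero unless $x=\pm y$, and $\mu|_K$ has no atoms. So $I(\xi)$ and $\int_K\cos(2\xi\cdot x)\,d\mu$ tend to zero in probability. We can thus fix a large $\xi$ with
$$|w|\le2,\qquad I(\xi)<\eta^2,\qquad\|w\|^2_{L^2(\mu)}\ge\mu(K)/4.$$
For small $t$, the map $X_t=\mathrm{Id}+tw$ is bi-Lipschitz and is the gradient of a convex function. Hence $|\mu'|_W=\|w\|_{L^2(\mu)}$.

The flux $j_t^\theta=v_t\hat\mu_t^\theta$ is the image of $(\theta\cdot w)\mu$ under $\theta\cdot X_t$. In particular $|v_t|\le2$, and $|\mu'|_{SW}^2\le2\int\|j_t^\theta\|_{TV}\,d\theta$. The part of $\mu$ outside $K$ contributes at most $2\eta$ to each $\|j_t^\theta\|_{TV}$. The part on $K$ contributes at most $\|\hat\tau_t^\theta\|_{TV}$, where $\tau_t=(X_t)_\#(\cos(\xi\cdot x)\mu|_K)$. By Plancherel's theorem,
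$$\int\|\hat\tau_t^\theta\|_{L^2(\mathbb R)}^2\,d\theta=C_d\iint\frac{d\tau_t(x)\,d\tau_t(y)}{|x-y|}\longrightarrow C_dI(\xi)\quad\text{as }t\to0.$$
The supports are bounded in terms of $K$. So $|\mu'|_{SW}^2\le C_K\eta$ for small $t$, and it remains to take $\eta$ small. ∎

**Remark 5.4** (The critical dimension). In dimension exactly one, both behaviors occur. For measures on a fixed line we have $SW=W/\sqrt d$, whereas unions of segments give Theorem 5.1. We do not know whether Theorem 4.3 extends to all measures carried by sets of length zero.

## 6. Consequences for geodesics and gradient flows

Geodesics for $\ell_{SW}$ exist between any two measures [17, Proposition 4.5]. Our first consequence shows that they may have to leave the class of discrete measures, even when both endpoints are finite point clouds. We parametrize geodesics by constant speed on $[0,1]$.

**Corollary 6.1** (Dimension of geodesics).

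(i) *If $\ell_{SW}(\mu,\nu)<W(\mu,\nu)/\sqrt d$, then every $\ell_{SW}$-geodesic from $\mu$ to $\nu$ has $\dim\mu_t\ge1$ on a set of times of positive measure.*

(ii) *Let $d\ge3$, and let $\mu^n,\nu^n$ be the empirical measures of two independent samples of size $n$ from the uniform distribution on the unit ball. With probability tending to one, for every $s<1$,*
$$\frac{\ell_s(\mu^n,\nu^n)}{\ell_{SW}(\mu^n,\nu^n)}\ge c_d\frac{n^{1/2-1/d}}{\sqrt{\log n}}.$$
*In particular, (i) applies to these measures for large $n$.*

*Proof.* Part (i) follows from Corollary 5.2's lower bound, which by Theorem 4.3 holds for every curve that is subcritical at a.e. time: such a curve has length at least $W(\mu,\nu)/\sqrt d$.

For (ii), we have $\ell_{SW}(\mu^n,\nu^n)\le C_d\sqrt{\log n/n}$ with probability tending to one, by [17, Corollary 6.5 and Remark 6.6]. The balls of radius $(4n)^{-1/d}$ about the first sample have total probability at most $1/4$. With probability tending to one, at least half of the second sample lies outside them. Then $W(\mu^n,\nu^n)\ge c_dn^{-1/d}$, and we conclude by (1.3). ∎

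Let $\mathcal E$ be a functional and $m\in\{W,SW\}$. As in [17, Section 7], a curve of maximal slope is a locally absolutely continuous curve along which $\mathcal E$ is finite and nonincreasing, and which satisfies
$$\tfrac d{dt}\mathcal E(\mu_t)\le-\tfrac12|\mu'|_m^2(t)-\tfrac12|\partial\mathcal E|_m^2(\mu_t)\quad\text{for a.e. }t.$$
Here $|\partial\mathcal E|_m$ is the local slope.

**Corollary 6.2** (Subcritical gradient flows). *Let $(\mu_t)$ be a curve of maximal slope of $\mathcal E$ for $SW$, subcritical at a.e. time. Then $t\mapsto\mu_{t/d}$ is a curve of maximal slope of $\mathcal E$ for $W$.*

*Proof.* Since $SW\le W/\sqrt d$, we have $|\partial\mathcal E|_{SW}\ge\sqrt d\,|\partial\mathcal E|_W$. Together with Theorem 4.3, this gives
$$\tfrac d{dt}\mathcal E(\mu_t)\le-\tfrac1{2d}|\mu'|_W^2(t)-\tfrac d2|\partial\mathcal E|_W^2(\mu_t).$$
Rescaling time proves the claim. ∎

**Remark 6.3** (Uniqueness of particle flows). Let $\mathcal E(\mu)=\int V\,d\mu$, where $V\ge0$ has Lipschitz gradient. Park and Slepčev observed that finitely many particles following $\dot x=-d\,\nabla V(x)$ form a sliced curve of maximal slope, and they left its uniqueness open [17, Remark 7.6]. Wasserstein curves of maximal slope for this energy are determined by their initial data [1, Chapter 11]. By Corollary 6.2, any other sliced curve of maximal slope from the same initial measure must have dimension at least one on a set of times of positive measure.
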